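\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\done}{\hfill\rule{.125in}{.125in}\medskip}

\begin{document}

\begin{center}
{\LARGE The Limits of Existence for Equilibrium Flows}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract~~}
Galichon, Samuelson and Vernet (2022) prove that equilibrium flows exist in networks with nonlinear connection functions. We replace arcs by general linear activities, keep exact market clearing, and allow all continuous rents that are strictly monotone, with full range, in the price of each input and output. We characterize the technologies for which the existence theorem holds and continues to hold when activities are deleted or reversed. On $n$ goods such a technology has at most $n^2$ pairwise nonproportional activities, against $\binom n2$ for a network. The bound is attained, and for $n\ge3$ only by the complete signed network, up to scaling. If no balance equation is redundant, deletions alone force the bound.

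{\small\tableofcontents}

\section{Introduction}

Galichon, Samuelson and Vernet \cite{GSV} show that a network has an equilibrium flow whenever the required shipments are feasible and no loop is profitable. Their connection functions may be arbitrary increasing bijections of the real line, so rents need not reflect the rate at which an arc physically turns one good into another. Without such distortions, linear programming duality gives existence for every linear technology. This paper asks how much of that generality can be recovered when the distortions are kept.

The answer is, asymptotically, a factor of two. Deleting or reversing arcs of a network leaves a network, and we look for all technologies whose existence theorem survives these two operations. Theorem~\ref{char} characterizes them. Theorem~\ref{bound}, the main result, shows that on $n$ goods they have at most $n^2$ pairwise nonproportional activities. For $n\ge3$ there is, up to scaling, one that reaches this number. Theorem~\ref{recipe} makes no use of reversals. It shows that if a kind of activity can be applied freely to any goods, then existence fails as soon as it involves three goods, or two goods in unequal amounts.

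Earlier existence results with imperfect transfers treat particular structures, such as two-sided matching \cite{NS}, pairing markets \cite{AT} and networks of bilateral trades \cite{FJJT}. Scarf's theorem \cite{Scarf} covers all coalition structures, but it relies on free disposal. Our bound concerns exact market clearing and does not restrict theorems that need particular activities, such as disposal, to be present. Its closest counterpart is for indivisible goods, where unimodularity governs existence \cite{DKM,BK} and Heller \cite{Heller} bounds a unimodular system by $\binom{n+1}2$ nonproportional vectors. Related sign conditions from matrix theory are discussed in Remark~\ref{signs}.

\section{Equilibrium Flow Problem}

This section extends the model of \cite{GSV} from arcs to activities.

\subsection{Formulation}

\paragraph{Technology.}
Let $\Z$ be a set of $n\ge1$ goods and $\A$ a finite set of activities. A \emph{technology} is a matrix $M\in\R^{\A\times\Z}$ with nonzero rows $M_a$. Activity $a$ \emph{produces} good $z$ if $M_{az}>0$, \emph{consumes} it if $M_{az}<0$, and \emph{touches} it in either case. A flow $\mu\in\R^\A_+$ has net output $M^\top\mu$. Writing $e_z$ for the unit vectors, a network is a technology whose rows have the form $e_y-e_x$.

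We identify a set $R\subseteq\A$ with the technology $M_R$ formed by its rows. To \emph{reverse} an activity is to multiply its row by $-1$. A \emph{variant} of $M$ is obtained by deleting some activities and reversing some of the others. In particular, $M$ is a variant of itself.

\paragraph{Loops.}
A \emph{loop} is an inclusion-minimal support of a nonzero vector $\lambda\ge0$ with $M^\top\lambda=0$. In a network this is a directed cycle. By Gordan's theorem,
\begin{equation}\label{gordan}
R\text{ contains no loop}\iff\text{some }v\in\R^\Z\text{ has }M_av>0\text{ for all }a\in R.
\end{equation}

\paragraph{Prices, rents.}
At prices $p\in\R^\Z$, activity $a$ earns a rent $\Pi_a(p)$. Rents are \emph{admissible} if each $\Pi_a$ is continuous and, with the other prices held at any fixed values, the map $p_z\mapsto\Pi_a(p)$ is an increasing bijection of $\R$ when $M_{az}>0$, a decreasing bijection when $M_{az}<0$, and constant when $M_{az}=0$. If $\Pi_a$ is admissible for an activity, then $-\Pi_a$ is admissible for its reverse.

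\subsection{Equilibrium}

\begin{definition}[{\bf Equilibrium}]
Given $q\in\R^\Z$, a pair $(\mu,p)\in\R^\A_+\times\R^\Z$ is an equilibrium if

\medskip
(i) $M^\top\mu=q$,

(ii) $\Pi_a(p)\le0$ for all $a\in\A$,

(iii) $\sum_a\mu_a\Pi_a(p)=0$.
\end{definition}

We use a feasibility condition and a profitability condition.

\begin{assumption}\label{feas}
There is $\mu\ge0$ with $M^\top\mu=q$.
\end{assumption}

\begin{assumption}\label{prof}
If $L$ is a loop and $\Pi_a(p)\ge0$ for all $a\in L$, then $\Pi_a(p)=0$ for all $a\in L$.
\end{assumption}

\begin{definition}[{\bf Existence Property}]
A technology has the existence property if an equilibrium exists for all admissible rents and all $q$ satisfying Assumptions \ref{feas} and \ref{prof}.
\end{definition}

\begin{remark}[{\bf Networks}]
The model of \cite{GSV} has $\Pi_{xy}(p)=G_{xy}(p_y)-p_x$. By their Lemma~1, Assumption~\ref{feas} is their condition on retaining sets. Assumption~\ref{prof} is their loop condition with a weak inequality. Admissibility requires $G_{xy}$ to be onto. Their proof uses this, although their theorem does not list it, and it cannot be dropped. If a source $x$ must supply sinks $y$ and $y'$ along arcs with $G_{xy}(t)=\exp(t)$ and $G_{xy'}(t)=-\exp(-t)$, then $p_x$ would have to be both positive and negative.\done
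\end{remark}

\section{Existence of Equilibrium}

\subsection{A Condition on the Technology}

Call a nonempty set of activities \emph{circular} if every good it touches is produced by one of its members and consumed by another. Circularity depends only on signs. A loop requires quantities to cancel.

\begin{definition}[{\bf Loop Property}]
A technology has the loop property if each of its circular variants contains a loop.
\end{definition}

This property passes to variants, and it is unaffected by multiplying rows by nonzero scalars or columns by positive scalars.

A \emph{signed network} is a technology in which each activity touches either one good, or two goods with coefficients of equal absolute value. Besides arcs, it allows activities such as $e_x+e_y$, which supplies a pair.

\begin{lemma}\label{signed}
Signed networks have the loop property.
\end{lemma}

\paragraph{Proof.}
Variants of signed networks are signed networks. Let $R$ be a nonempty one with no loop, and take $v$ from \eqref{gordan}. Among the goods touched by $R$, let $z$ maximize $|v_z|$. Suppose $a\in R$ touches $z$. The positive sum $M_av$ has at most two nonzero terms, and none exceeds $M_{az}v_z$ in absolute value. Hence $M_{az}v_z>0$. All these $M_{az}$ therefore have one sign, and $R$ is not circular.\done

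\begin{remark}[{\bf Other examples}]\label{rich}
The loop property places no restriction on the linear dependencies among activities. Given any $M$, append a column $Mv$ for each sign vector without zeros that $Mv$ can take. The dependencies do not change. For a variant with no loop, the vector $v$ in \eqref{gordan} can be perturbed so that $Mv$ has no zeros. The corresponding new good is then produced by every activity of the variant. So the enlarged technology has the loop property.\done
\end{remark}

\subsection{The Existence Result}

\begin{theorem}\label{char}
For a technology $M$, the following statements are equivalent.

[\ref{char}.1] Every variant of $M$ has the existence property.

[\ref{char}.2] $M$ has the loop property.

\noindent If they fail, some variant with no loop fails the existence property with affine rents.
\end{theorem}

With Lemma~\ref{signed}, this contains the theorem of \cite{GSV} for surjective connection functions and extends it to signed networks. The proof occupies Sections \ref{nec}--\ref{close}. It does not pass through bipartite matching.

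\subsection{Circular Sets and Nonexistence}\label{nec}

\begin{lemma}\label{bad}
(a) If $R$ is circular, there is a matrix $N$ with the signs of $M_R$ whose rows add up to zero. There are admissible affine rents for $M_R$ with $\sum_{a\in R}\Pi_a(p)=1$ for all $p$.

(b) If $R$ is linearly independent and becomes circular when some members are reversed, then $M_R$ itself fails the existence property with affine rents.
\end{lemma}

\paragraph{Proof.}
(a) Let $k_z^+$ and $k_z^-$ count the members of $R$ that produce and consume $z$. They are both zero or both positive. Set $N_{az}$ equal to $1/k_z^+$, $-1/k_z^-$ or $0$ according as $M_{az}$ is positive, negative or zero. Take $\Pi_a(p)=N_ap+1/|R|$.

(b) Let $\epsilon_a=-1$ for the reversed members and $\epsilon_a=1$ for the others. Part (a) gives admissible affine rents for $M_R$ with $\sum_a\epsilon_a\Pi_a\equiv1$. There is no loop, so Assumption~\ref{prof} holds. For $q=M_R^\top\mathbf 1$, the only flow satisfying (i) is $\mu=\mathbf 1$. An equilibrium would then need all rents to vanish, which is impossible.\done

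If [\ref{char}.2] fails, some variant is circular and has no loop. With $q=0$ and the rents of Lemma~\ref{bad}(a), both assumptions hold and no price satisfies (ii). This shows that [\ref{char}.1] implies [\ref{char}.2], and proves the last sentence of the theorem.

\subsection{Equilibrium with Capacities}

For the converse, fix a technology with the loop property and admissible rents. For $v\in\R^\Z$, let
\[
U(v)=\{p\in\R^\Z:\ (M_av)\,\Pi_a(p)>0\text{ whenever }M_av\ne0\}.
\]
These are the prices at which the actual rents reproduce the nonzero signs of the undistorted rents $Mv$.

\begin{lemma}\label{cell}
Each $U(v)$ is homeomorphic to $\R^n$.
\end{lemma}

\paragraph{Proof.}
Delete the activities with $M_av=0$. Reverse those with $M_av<0$ and negate their rents. By \eqref{gordan} the resulting variant $R$ has no loop, so none of its subsets is circular. For $S\subseteq R$, put
\[
U_S=\{p:\Pi_a(p)>0\text{ for all }a\in S\}.
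\]
Then $U_R=U(v)$ and $U_\emptyset=\R^\Z$. We show by induction on $|S|$ that $U_S$ is homeomorphic to $\R^n$.

A nonempty $S$ touches some good $z$ with only one sign. Suppose it only produces $z$; the other case follows on replacing $p_z$ by $-p_z$. Let $S'$ consist of the members of $S$ that do not touch $z$. For $a\in S\setminus S'$, let $t_a(p_{-z})$ be the unique value of $p_z$ at which $\Pi_a$ vanishes. This function is continuous, since the sets $\{t_a<c\}=\{\Pi_a(c,\cdot)>0\}$ and $\{t_a>c\}=\{\Pi_a(c,\cdot)<0\}$ are open. With $t=\max_{a\in S\setminus S'}t_a$, we have
\[
U_S=\{p\in U_{S'}:p_z>t(p_{-z})\}.
\]
Membership in $U_{S'}$ does not depend on $p_z$. Hence
\[
(p_z,p_{-z})\mapsto\big(t(p_{-z})+\exp(p_z),\,p_{-z}\big)
\]
is a homeomorphism from $U_{S'}$ onto $U_S$.\done

\begin{lemma}\label{cap}
Let $K>0$, $C=[0,K]^\A$ and $q\in Q:=M^\top C$. There are $\mu\in C$ and $p\in\R^\Z$ such that $M^\top\mu=q$ and
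\begin{equation}\label{best}
\Pi_a(p)>0\implies\mu_a=K,\qquad\Pi_a(p)<0\implies\mu_a=0.
\end{equation}
\end{lemma}

\paragraph{Proof.}
The nonempty faces of the polytope $Q$, including $Q$ itself, are the sets $F(v)$ of maximizers of $w\mapsto v\cdot w$ over $Q$. For $\mu\in C$,
\begin{equation}\label{face}
M^\top\mu\in F(v)\iff
\begin{cases}
\mu_a=K&\text{whenever }M_av>0,\\
\mu_a=0&\text{whenever }M_av<0.
\end{cases}
\end{equation}
If $F(v')\subseteq F(v)$, then \eqref{face} shows that $M_av'$ has the sign of $M_av$ whenever $M_av\ne0$. Hence $U(v')\subseteq U(v)$. We may therefore write $U(F)$ for a face $F$, and $U(F')\subseteq U(F)$ whenever $F'\subseteq F$.

We build a continuous map $\psi:Q\to\R^\Z$ with $\psi(F)\subseteq U(F)$ for every face $F$, in order of increasing dimension. At a vertex $F$, choose any point of $U(F)$. Once $\psi$ is defined on the proper faces of a face $F$, it maps their union into $U(F)$. By Lemma~\ref{cell} and Tietze's extension theorem, it extends to a continuous map from $F$ into $U(F)$. Distinct faces of equal dimension meet only in faces of lower dimension, so these extensions fit together.

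Let $\mathrm{proj}_Q$ be the Euclidean projection on $Q$. On $Q\times C$, consider the correspondence
\[
(w,\mu)\ \mapsto\ \{\mathrm{proj}_Q(w+q-M^\top\mu)\}\times\operatorname*{arg\,max}_{\nu\in C}\ \sum_a\nu_a\Pi_a(\psi(w)).
\]
It has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(w,\mu)$. Put $p=\psi(w)$ and $v=q-M^\top\mu$. The second component gives \eqref{best}. The first says that $w=\mathrm{proj}_Q(w+v)$, which means that $w\in F(v)$. Hence $p\in U(v)$, and \eqref{best} and \eqref{face} give $M^\top\mu\in F(v)$. Since $q\in Q$,
\[
\|v\|^2=v\cdot q-v\cdot M^\top\mu\le0.
\]
Thus $M^\top\mu=q$.\done

\subsection{Removing the Capacities}\label{close}

Let Assumptions \ref{feas} and \ref{prof} hold. The polyhedron $\{\mu\ge0:M^\top\mu=q\}$ is nonempty and contains no line. Each of its points is therefore a convex combination of its vertices plus a sum of extreme directions. These directions are nonnegative vectors supported on loops.

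Choose $K>0$ larger than every coordinate of every vertex, and take $(\mu,p)$ from Lemma~\ref{cap}. Suppose $\Pi_a(p)>0$. Then $\mu_a=K$, so the decomposition of $\mu$ includes a direction whose loop $L$ contains $a$. Every $b\in L$ has $\mu_b>0$, and so $\Pi_b(p)\ge0$ by \eqref{best}. This contradicts Assumption~\ref{prof}. Hence (ii) holds, and (iii) follows from \eqref{best}.

Thus the loop property implies the existence property. Since it passes to variants, Theorem~\ref{char} is proved.\done

\begin{remark}[{\bf Related sign conditions}]\label{signs}
A matrix is an \emph{L-matrix} if all matrices with its signs have independent rows, and a square L-matrix is \emph{sign-nonsingular} \cite{BS}. Iwata and Kakimura \cite{IK} use these notions to solve linear programs from their signs alone. Matrices whose square submatrices are all singular or sign-nonsingular arise in the study of injectivity for chemical reaction systems \cite{BDB,BC}. The loop property says that every matrix with the signs of $M$ admits a weak map to $M$, in the sense of oriented matroids \cite[Section 7.7]{OM}. M\"uller, Hofbauer and Regensburger \cite{MHR} use a condition of this kind, for a fixed pair of matrices, to characterize robust bijectivity of exponential maps. To our knowledge, neither Theorem~\ref{char} nor the bound below appears in this literature.\done
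\end{remark}

\section{The Limits of Existence}

\subsection{The Bound}

Two activities are \emph{proportional} if one is a positive or negative multiple of the other. A network has at most $\binom n2$ pairwise nonproportional activities. The \emph{complete signed network} consists of $e_x$ for each good, and $e_x-e_y$ and $e_x+e_y$ for each unordered pair of goods. These are the positive roots of type $B_n$, and there are $n+2\binom n2=n^2$ of them.

\begin{theorem}\label{bound}
Let $M$ be a technology on $n$ goods with $m$ activities, no two of them proportional.

[\ref{bound}.1] If $m>n^2$, some variant of $M$ with no loop fails the existence property with affine rents.

[\ref{bound}.2] If $m>n^2$ and $M$ has rank $n$, this variant can be taken to be a linearly independent set of activities of $M$, none of them reversed.

[\ref{bound}.3] Every variant of the complete signed network has the existence property. If $n\ge3$, it is the only technology with $m=n^2$ for which this is true, up to multiplying rows by nonzero scalars and columns by positive scalars.
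\end{theorem}

Nothing is assumed about the size of the coefficients or the number of goods an activity touches. By Remark~\ref{rich}, $n$ cannot be replaced by the rank in [\ref{bound}.1]. The proof occupies Sections \ref{count}--\ref{norev}.

\subsection{Counting Regions}\label{count}

Let $d_z$ be the number of activities that touch $z$.

\begin{lemma}\label{degree}
If $M$ has the loop property, at least one activity, and no two proportional activities, then
\begin{equation}\label{sum}
\sum_{z:\,d_z>0}\frac{2}{d_z+1}\ \ge\ 1.
\end{equation}
\end{lemma}

\paragraph{Proof.}
A \emph{region} of $R\subseteq\A$ is a vector $\sigma\in\{-1,1\}^R$ for which some $v$ satisfies $\sigma_aM_av>0$ for all $a\in R$. Let $\rho(R)\ge1$ be the number of regions, with $\rho(\emptyset)=1$. Fix $z$ with $d_z>0$, and let $R_z$ be the set of activities that do not touch $z$.

\begin{enumerate}
\item We have $\rho(\A)\ge(d_z+1)\rho(R_z)$.

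Take a region $\sigma$ of $R_z$. The vectors $v$ that realize it form a nonempty open set, invariant under adding multiples of $e_z$. For $a\notin R_z$, the function $t\mapsto M_a(v+te_z)$ changes sign once, at $t_a=-M_av/M_{az}$. For $a\ne b$, the difference $t_a-t_b$ is a nonzero linear function of $v$, because $M_a$ and $M_b$ are not proportional. So we can choose $v$ in the open set with all $t_a$ distinct. The line $v+te_z$ then realizes $d_z+1$ different regions of $\A$, all extending $\sigma$.

\item Call a region $\sigma$ of $\A$ \emph{pure at $z$} if the numbers $\sigma_aM_{az}$, $a\notin R_z$, all have the same sign. At most $2\rho(\A)/(d_z+1)$ regions are pure at $z$.

Such a region is determined by this common sign and by its restriction to $R_z$. There are thus at most $2\rho(R_z)$ of them, and Step 1 applies.

\item Every region of $\A$ is pure at some $z$ with $d_z>0$.

By \eqref{gordan}, the variant with rows $\sigma_aM_a$ has no loop. By the loop property it is not circular, so it touches some good with only one sign.
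\end{enumerate}
Summing the bound of Step 2 over $z$ and dividing by $\rho(\A)$ gives \eqref{sum}.\done

We now show by induction on $n$ that the loop property implies $m\le n^2$. This is clear if $n=1$ or $m=0$. Otherwise some term of \eqref{sum} is at least $1/n$, so some good has $d_z\le2n-1$. The activities in $R_z$ form a technology on the other $n-1$ goods, with the loop property and no proportional pair. Hence
\begin{equation}\label{ind}
m\le(n-1)^2+(2n-1)=n^2.
\end{equation}
With Theorem~\ref{char}, this proves [\ref{bound}.1].

\subsection{The Case of Equality}

The first sentence of [\ref{bound}.3] follows from Lemma~\ref{signed} and Theorem~\ref{char}. For the second, let $M$ have the loop property and $m=n^2$.

\begin{enumerate}
\item For each nonempty $J\subseteq\Z$, exactly $|J|^2$ activities touch only goods in $J$.

Applying \eqref{ind} to $R_z$ gives $d_z\ge n^2-(n-1)^2=2n-1$ for every $z$. Each term of \eqref{sum} is then at most $1/n$, so all equal $1/n$. Thus every $R_z$ has exactly $(n-1)^2$ activities. Repeating this argument removes the goods outside $J$ one at a time.

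\item After scaling rows, the activities are $e_x$ for each good, and $e_x-\alpha_{xy}e_y$ and $e_x+\beta_{xy}e_y$ for each pair, with $\alpha_{xy},\beta_{xy}>0$.

By Step 1, exactly one activity touches $x$ alone, and exactly $4-2=2$ touch precisely $x$ and $y$. These account for all $n^2$ activities. Scale the two on $\{x,y\}$ to have coefficient $1$ on $x$. If their coefficients on $y$ had the same sign, reversing one would give a circular pair. This pair would be a loop, making them proportional. Hence the signs differ. Exchanging the roles of $x$ and $y$ gives $\alpha_{yx}=1/\alpha_{xy}$ and $\beta_{yx}=1/\beta_{xy}$.

\item After scaling columns, all $\alpha_{xy}$ equal $1$.

Fix a good $o$ and scale the other columns so that $\alpha_{oy}=1$ for all $y\ne o$. For distinct $x,y\ne o$, the vectors
\[
e_o-e_x,\qquad e_x-\alpha_{xy}e_y,\qquad e_y-e_o
\]
form a circular variant, up to positive multiples. They are therefore linearly dependent, which forces $\alpha_{xy}=1$.

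\item If $n\ge3$, all $\beta_{xy}$ equal $1$.

For distinct $x,y,z$, the vectors
\[
e_x+\beta_{xy}e_y,\qquad -e_x-\beta_{xz}e_z,\qquad e_z-e_y
\]
likewise form a circular variant. Their dependence forces $\beta_{xy}=\beta_{xz}$. Call this common value $\beta_x$. Then $\beta_x\beta_y=\beta_{xy}\beta_{yx}=1$ for all $x\ne y$. With at least three goods, all $\beta_x$ equal $1$.
\end{enumerate}
This proves [\ref{bound}.3].

\subsection{Dispensing with Reversals}\label{norev}

\begin{lemma}\label{full}
If $M$ has rank $n$ and fails the loop property, then some linearly independent set of its activities becomes circular when some members are reversed.
\end{lemma}

This can be derived from the description of rank-preserving weak maps by determinants \cite[Section 7.7]{OM}. Appendix~\ref{app} gives a direct proof.

If $m>n^2$, the loop property fails by \eqref{ind}. Lemmas \ref{full} and \ref{bad}(b) then give [\ref{bound}.2], and the proof of Theorem~\ref{bound} is complete.\done

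\begin{remark}[{\bf Ground prices}]
Suppose $M$ has rank $r<n$. Choose $r$ independent columns and fix the remaining prices at zero, as \cite{GSV} do at their ground node. The chosen columns form a technology of rank $r$ on $r$ goods, in which nonproportional activities remain nonproportional. By [\ref{bound}.2], an existence theorem that permits deletions and this normalization covers at most $r^2$ nonproportional activities. We do not know whether deletions alone force the bound $n^2$ when $r<n$ and no price is fixed.\done
\end{remark}

\subsection{New Kinds of Activities}

One might instead try to extend \cite{GSV} by admitting a new kind of activity, such as an arc with losses or a team of three. A \emph{recipe} is a vector $(\gamma_1,\dots,\gamma_k)$ of nonzero numbers, with $k\ge1$. A \emph{copy} of it is an activity $\sum_i\gamma_ie_{z_i}$ with $z_1,\dots,z_k$ distinct.

\begin{theorem}\label{recipe}
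Let $\Gamma$ be a set of recipes. The following statements are equivalent.

[\ref{recipe}.1] Every technology made of copies of recipes in $\Gamma$, on any number of goods, has the existence property.

[\ref{recipe}.2] Every recipe in $\Gamma$ has $k=1$, or has $k=2$ and $|\gamma_1|=|\gamma_2|$.

\noindent Any other recipe gives a counterexample with at most six copies, no loop, and affine rents.
\end{theorem}

\paragraph{Proof.}
Under [\ref{recipe}.2] the technologies are signed networks, and Lemma~\ref{signed} and Theorem~\ref{char} apply. For any other recipe, we exhibit copies that satisfy the hypothesis of Lemma~\ref{bad}(b).

If $k=2$ and $|\gamma_1|\ne|\gamma_2|$, take the independent rows $(\gamma_1,\gamma_2)$ and $(\gamma_2,\gamma_1)$. They are circular if $\gamma_1\gamma_2<0$, and otherwise become so when one is reversed.

If $k\ge3$, take the following six copies, all using the same $k-3$ further goods in the remaining positions:
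\[
\begin{array}{c|cccccc}
\text{copy}&1&2&3&4&5&6\\ \hline
z_1&x_1&x_1&x_2&x_2&x_3&x_3\\
z_2&y_1&y_2&y_2&y_3&y_3&y_1\\
z_3&w_1&w_1&w_1&w_2&w_2&w_2
\end{array}
\]
Each good occurs, with the same coefficient, in an odd-numbered and an even-numbered copy. Reversing the even copies thus gives a circular set. Suppose $\sum_j\lambda_jM_j=0$. The goods $x_1,y_2,x_2,y_3,x_3$ give $\lambda_j+\lambda_{j+1}=0$ for $j=1,\dots,5$, and $w_1$ gives $\lambda_1+\lambda_2+\lambda_3=0$. Hence $\lambda=0$, and the copies are independent.\done

\begin{remark}[{\bf Recognition}]
For rational technologies, deciding the loop property is coNP-complete, and deciding the existence property is coNP-hard. A failure of the loop property is certified by a circular variant, whose lack of loops is checked by linear programming.

For hardness we use the theorem of Klee, Ladner and Manber \cite{KLM} that recognizing L-matrices is coNP-complete. A $\{0,\pm1\}$ matrix with $m$ rows is not an L-matrix unless it has $m$ nonzero entries in distinct rows and columns. If it has such entries, which a matching algorithm finds, multiply them by $m$. The resulting $M$ has the same signs and, by diagonal dominance, independent rows. By Theorem~\ref{char} and Lemma~\ref{bad}(b), each of the two properties holds for $M$ exactly when no variant is circular. By Lemma~\ref{bad}(a) and the observation in Step 1 of Appendix~\ref{app}, this says that $M$ is an L-matrix.\done
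\end{remark}

\appendix

\section{Appendix: Proof of Lemma \ref{full}}\label{app}

Call a technology on $n$ goods \emph{coherent} if it has rank $n$ and, in each nonsingular $n\times n$ submatrix, all nonzero terms of the determinant expansion have the same sign. Suppose $M$ has rank $n$ and no independent set of its activities becomes circular after reversals. We show that $M$ has the loop property.

\begin{enumerate}
\item $M$ is coherent.

Observe that if $N$ has the signs of $M_B$ and $N^\top y=0$ with $y\ne0$, then the support of $y$ becomes circular when the activities with $y_a<0$ are reversed. Now suppose a nonsingular $M_B$ has determinant terms of both signs. Magnifying the entries of one term or the other gives two matrices with the signs of $M_B$ and determinants of opposite signs. Some convex combination $N$ of them is singular. The observation then contradicts our hypothesis.

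\item Reversals preserve coherence. It therefore suffices to show that no coherent technology contains a circular set $R$ with no loop.

Take a counterexample, again called $M$, with the fewest goods and, subject to this, the fewest activities. Each row outside $R$ lies outside the span of the other rows, since otherwise it could be deleted. So every linear dependency is supported in $R$, and $M$ has no loop. By \eqref{gordan}, some $v$ has $M_av>0$ for all $a$.

\item The set of all activities of $M$ is not circular.

Otherwise take $N$ from Lemma~\ref{bad}(a), and let $D$ be diagonal with $D_{aa}=1/(M_av)>0$. Then $N^\top DMv=N^\top\mathbf 1=0$. But the Cauchy--Binet formula gives
\[
\det(N^\top DM)=\sum_{|B|=n}\det N_B\,\det M_B\prod_{a\in B}D_{aa}>0,
\]
because, by coherence, $\det N_B$ has the sign of $\det M_B$ whenever the latter is nonzero. Since $v\ne0$, this is a contradiction.

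\item There is a counterexample with fewer goods.

By Step 3, some good $z$ is touched with only one sign. Since $R$ is circular, it does not touch $z$. In particular $n\ge2$. Expanding a nonzero $n\times n$ minor along column $z$ gives a row $b$ with $M_{bz}\ne0$ and a nonzero cofactor. Then $b\notin R$. Delete row $b$, column $z$, and any rows that have become zero. The resulting technology $M'$ has rank $n-1$, and $R$ is still a circular set with no loop.

Let $M'_{B}$ be a nonsingular $(n-1)\times(n-1)$ submatrix. The rows of $M_B$ are independent and $M_b$ is outside their span, so $M_{B\cup\{b\}}$ is nonsingular. The terms of $\det M'_B$, multiplied by a common factor $\pm M_{bz}$, are terms of $\det M_{B\cup\{b\}}$. Hence the nonzero ones share a sign, and $M'$ is coherent. This contradicts the choice of $M$.\done
\end{enumerate}

\end{document}
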